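# Local Classification of Closed Feature Maps for the Kernel Sobolev Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite dimensional Kernel Sobolev Discrepancy of [1] uses two embeddings of a distribution: the mean of the features and the Gramian of their derivatives. This note asks which smooth feature maps, on an arbitrary Euclidean domain, make the second a function of the first. We show that such features span, with the constants, a Jordan algebra, and that their discrepancy has the same formula as that of a quadratic feature map. The features themselves need not be polynomials. On a dense open set they are obtained by carrying quadratic features along a moving family of affine planes, provided that the algebra has no spin factor of dimension at least four. For each of these spin factors we give a counterexample. If the features vanish on the boundary, as required in [1], then there is only one feature and the domain is a tube around a compact submanifold.

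## 1 Kernel Sobolev Discrepancy and Closed Feature Maps

In this Section we recall the kernelized form [1] of the Sobolev Discrepancy [2] and state our question. Let $\Omega\subset\mathbb R^d$ be open and connected, and let $\Phi:\Omega\to\mathbb R^m$ be a $C^\infty$ feature map with $m\ge1$. We assume that $1,\Phi_1,\dots,\Phi_m$ are linearly independent. Distributions are probability measures with compact support in $\Omega$.

**Definition 1 (Embeddings and Kernel Sobolev Discrepancy [1]).** The Kernel Mean Embedding (KME) and the Kernel Derivative Gramian Embedding (KDGE) of $\nu$ are
$$\mu(\nu)=\mathbb E_\nu\Phi,\qquad D(\nu)_{ij}=\mathbb E_\nu\langle\nabla\Phi_i,\nabla\Phi_j\rangle .$$
For $\mathcal H=\operatorname{span}(\Phi_1,\dots,\Phi_m)$ and $\lambda\ge0$, the discrepancy is given by
$$\mathcal S^2_{\mathcal H,\lambda}(\nu_p,\nu_q)=\sup_{\boldsymbol u\in\mathbb R^m}\ 2\langle \boldsymbol u,\mu(\nu_p)-\mu(\nu_q)\rangle-\langle \boldsymbol u,(D(\nu_q)+\lambda I)\boldsymbol u\rangle .$$

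The two embeddings are presented in [1] as different summaries of a distribution. We ask **when the KME already determines the KDGE**. Write
$$\Gamma(f,g)=\langle\nabla f,\nabla g\rangle,\qquad \mathcal A=\operatorname{span}(1,\Phi_1,\dots,\Phi_m).$$

**Definition 2 (Closed Feature Map).** $\Phi$ is *closed* if $\Gamma(f,g)\in\mathcal A$ for all $f,g\in\mathcal A$. Equivalently, there is an affine matrix valued map $\mathsf D$ with $\Gamma(\Phi_i,\Phi_j)=\mathsf D(\Phi)_{ij}$.

**Proposition 1 (Equivalent Forms of Closedness).** Fix $\lambda\ge0$. The following are equivalent:

1) $D(\nu)$ depends only on $\mu(\nu)$.
2) $\mathcal S_{\mathcal H,\lambda}(\nu_p,\nu_q)$ depends only on $\mu(\nu_p)$ and $\mu(\nu_q)$.
3) $\Phi$ is closed.

In this case $D(\nu)=\mathsf D(\mu(\nu))$.

Closedness has appeared elsewhere as a hypothesis. For the Hamiltonian $|p|^2/2$, it is the condition under which Lasry, Lions and Seeger reduce a mean field game to finitely many moments [3, Equation (3.3)]. They illustrate their condition with powers and quadratics. It also says that $\mathcal A$ is an invariant subspace of $u\mapsto|\nabla u|^2$ in the sense of [4]. Ocone's theorem in nonlinear filtering [5] derives quadratic polynomials from a different finiteness assumption, made on a Lie algebra of differential operators.

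We do not know of a classification on a general domain. The difficulty is that $\Omega$ may be an arbitrarily small ball, so that growth at infinity and global convexity are not available.

## 2 Quadratic and Twisted Quadratic Feature Maps

The basic closed feature map consists of all monomials of degree one and two. Its closedness is what reduces certain Wasserstein gradient flows to equations for the covariance (see for instance [7]). For symmetric matrices $B,C$ we have
$$\Gamma\big(\tfrac12\langle Bx,x\rangle,\tfrac12\langle Cx,x\rangle\big)=\tfrac12\langle (BC+CB)x,x\rangle .$$
Closed spaces of quadratic forms are therefore Jordan algebras of symmetric matrices. Mendes and Radeschi [6] use this to classify the foliations defined by quadratic polynomials. Theirs is the closest earlier work to this note. It starts from functions that are known to be quadratic.

On a domain there are many more examples.

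**Definition 3 (Twisted Quadratic Feature Map).** Let $Q:\mathbb R^n\to\mathbb R^m$ be closed, with components that are polynomials of degree at most two, not necessarily independent. Let
$$\iota_s(z)=c_s+E_sz,\qquad E_s^\top E_s=I_n,$$
be a smooth family of isometric embeddings of $\mathbb R^n$ in $\mathbb R^d$, with $s$ in an open subset of $\mathbb R^{d-n}$. Assume that
$$\langle E_s\nabla Q_j(z),\partial_{s_i}\iota_s(z)\rangle=0\quad\text{for all }i,j,s,z. \tag{1}$$
On a set where $(s,z)\mapsto\iota_s(z)$ is a diffeomorphism, the map defined by $\Phi(\iota_s(z))=Q(z)$ is called *twisted quadratic*.

By (1) we have $\nabla\Phi_j=E_s\nabla Q_j$. Hence $\Phi$ is closed, with the same $\mathsf D$ as $Q$. Here are two instances:

- $c_s$ is any curve, $E_s$ is a parallel frame of its normal bundle, and $Q$ is any closed quadratic map on $\mathbb R^{d-1}$.
- $c_s$ parametrizes any submanifold, $E_s$ is an orthonormal normal frame, and $Q(z)=|z|^2$. Near the submanifold, $\Phi$ is the squared distance to it.

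Closed feature maps thus depend on arbitrary functions, and need not be analytic.

## 3 Closed Feature Maps and Jordan Algebras

In this Section we show that this freedom does not affect the formula for the discrepancy. The transport velocities that witness functions can produce at $x$ lie in the space
$$N_x=\{\nabla u(x):u\in\mathcal A\}.$$

**Theorem 1 (Jordan Structure and Quadratic Model).** Let $\Phi$ be closed.

1) **Features are quadratic along transport rays.** For $g\in\mathcal A$, $x\in\Omega$ and $v\in N_x$,
$$\nabla^3g(x)(v,v,\cdot)=0. \tag{2}$$

2) **Jordan identity.** $\mathcal A$ is a Jordan algebra for the product $f\bullet g=\frac12\Gamma(f,g)$.

3) **Quadratic model.** There is a closed feature map $Q:\mathbb R^n\to\mathbb R^m$ of degree at most two, for some $n$, such that $1\mapsto1$, $\Phi_j\mapsto Q_j$ is an isomorphism of algebras. In particular $\Phi$ and $Q$ have the same $\mathsf D$, and their discrepancies are given by the same function of the two KMEs.

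The main step is 1). We first show that only finitely many eigenvalues of $\nabla^2u$, independent of $x$, are seen by the vectors of $N_x$. The functions $t\mapsto g(x+t\nabla u(x))$ then solve a linear differential system with rational coefficients, which makes sense even after the ray has left $\Omega$. Positivity of $\Gamma$ removes the singularities of the solutions, and a theorem of Liouville type makes them polynomials.

**Corollary 1 (Injective Feature Maps).** If $\Phi$ is closed and its Jacobian has rank $d$ at one point, then $\Phi$ is a polynomial of degree at most two on $\Omega$. This applies to every injective closed feature map.

**Remark 1.** The Jordan identity is not a formal consequence of closedness: it uses the Euclidean metric. On the half plane $y_1>0$ with the metric $dy_1^2+dy_2^2/y_1$ we have
$$\Gamma(y_1,y_1)=1,\qquad\Gamma(y_1,y_2)=0,\qquad\Gamma(y_2,y_2)=y_1.$$
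So $\operatorname{span}(1,y_1,y_2)$ is closed, but multiplication by $y_2$ does not commute with multiplication by its square.

## 4 Local Normal Form of Closed Feature Maps

We now turn from the algebra to the features themselves. Let $\mathcal J$ be the quotient of $\mathcal A$ by its radical. In the quadratic model, $\mathcal J$ is the Jordan algebra of Hessians. By [8] it is a direct sum of simple ideals, each of which is of one of two kinds:

- **Matrix type:** the Hermitian matrices $H_r(\mathbb R)$ with $r\ge1$, or $H_r(\mathbb C)$ or $H_r(\mathbb H)$ with $r\ge3$.
- **Spin type:** a spin factor $\operatorname{span}(e,u_1,\dots,u_k)$ with $k\ge3$, where $e$ is the unit and $u_i\bullet u_j=\delta_{ij}e$. This includes $H_2(\mathbb C)$ and $H_2(\mathbb H)$.

### 4.1 Ideals of Matrix Type

**Theorem 2 (Normal Form).** Let $\Phi$ be closed, and assume that $\mathcal J$ has no ideal of spin type. Then $\Phi$ is twisted quadratic near every point of a dense open subset of $\Omega$.

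Since twisted quadratic maps are closed, this describes the generic local form completely. The assumption always holds when $m\le3$.

### 4.2 Ideals of Spin Type

The assumption of Theorem 2 cannot be dropped for any spin factor on the list.

**Proposition 2 (Closed Maps That Are Not Twisted Quadratic).** For every $k\ge3$ there is a closed feature map with $k+1$ features, whose algebra $\mathcal J$ is the spin factor of dimension $k+1$, and which is twisted quadratic on no open subset of its domain. For $k=3$ one can take $d=8$.

The examples compose the quadratic map of a Clifford system with the normal coordinates of a curve. The idea of composing with a Clifford map is taken from Ferus, Karcher and Münzner [9] and from Radeschi [10]. The dichotomy resembles the one for isoparametric submanifolds, which are rigid in higher rank [11] and have Clifford exceptions in rank two [9]. In spin type, Theorem 1 still gives the discrepancy, but we do not list all the feature maps.

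## 5 Closed Feature Maps Vanishing on the Boundary

Assumption A3 of [1] requires the features to vanish on the boundary. Together with closedness, it determines both the features and the shape of the domain. No regularity of the boundary is needed.

**Theorem 3 (Tubes).** Let $\Omega$ be bounded. Let $\Phi$ be closed, continuous on $\overline\Omega$, and zero on $\partial\Omega$. Then $m=1$, and there are a compact connected smooth submanifold $Z$ without boundary, a radius $r>0$ and a constant $c\ne0$ such that
$$\Omega=\{\rho<r\},\qquad \Phi=c\,(r^2-\rho^2),\qquad\text{where }\rho=\operatorname{dist}(\cdot,Z).$$

Conversely, every such $Z$ gives a closed feature map when $r$ is small. If $\mathbb E_{\nu_q}\rho^2>0$, its discrepancy is
$$\mathcal S_{\mathcal H,0}(\nu_p,\nu_q)=\frac{|\mathbb E_{\nu_p}\rho^2-\mathbb E_{\nu_q}\rho^2|}{2\sqrt{\mathbb E_{\nu_q}\rho^2}}.$$
For a single function $f$ such that $|\nabla f|^2$ depends only on $f$, the appearance of tubes is classical [12]. Theorem 1 is what reduces the problem to a single function.

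**Remark 2.** To summarize, suppose that there are at least two smooth features vanishing on the boundary of a bounded domain. Then, whatever the features and the regularization, there are two source distributions with the same KME and different discrepancies to a common target. In the setting of [1], the KDGE of smooth features is redundant only for one feature on a tube.

## A Proofs: Closed Feature Maps

Throughout the appendix, $A_u=\nabla^2u$, and $\partial_Y$ is the derivative along a vector field $Y$. Recall that if a smooth field of subspaces of constant dimension contains $\partial_XY$ for all its sections $X,Y$, then it is integrable and its leaves are open subsets of affine planes.

**Proof of Proposition 1.** Integrating $\Gamma(\Phi_i,\Phi_j)=\mathsf D(\Phi)_{ij}$ gives 3) ⇒ 1), and 1) ⇒ 2) is clear.

Assume 2). No nonzero element of $\mathcal H$ is constant, so some finitely supported $\nu_0$ has $D(\nu_0)$ positive definite. Let $\mu(\nu)=\mu(\nu')$, and take as source first $(\nu+\nu_0)/2$ and then $(\nu'+\nu_0)/2$. The two quadratic forms $\langle\delta,(D+\lambda I)^{-1}\delta\rangle$ agree at every $\delta=\mu(\nu_p)-\mu(\nu_q)$. These vectors form a convex set with nonempty interior, because $1,\Phi_1,\dots,\Phi_m$ are independent. Hence $D(\nu)=D(\nu')$, which is 1).

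Assume 1), and suppose that $h=\Gamma(\Phi_i,\Phi_j)\notin\mathcal A$. Point evaluations span the dual of $\mathcal A+\mathbb Rh$, so some finitely supported signed measure annihilates $\mathcal A$ but not $h$. Its positive and negative parts have equal mass. After normalization they contradict 1). ∎

In the rest of this appendix section, $\mathcal A$ is any finite dimensional space of smooth functions on an open subset of $\mathbb R^d$ that is stable under $\Gamma$.

**Lemma 1 (Transport Preserves $\mathcal A$).** Let $u\in\mathcal A$. There is an analytic curve $M_t\in GL(\mathcal A)$, defined near $t=0$, such that, locally uniformly in $x$ and for small $t$,
$$g(x+t\nabla u(x))=(M_tg)(x)\qquad\text{for all }g\in\mathcal A. \tag{3}$$
Moreover $\nabla u(x)\in N_{x+t\nabla u(x)}$.

*Proof.* Solve the finite dimensional equations
$$\dot u_t=-\tfrac12\Gamma(u_t,u_t),\quad u_0=u,\qquad\qquad \dot M_t=M_t\,\Gamma(u_t,\cdot),\quad M_0=I.$$
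Let $\dot x_t=\nabla u_t(x_t)$ with $x_0=x$. Then $\frac{d}{dt}\nabla u_t(x_t)=0$. Hence $\nabla u_t(x_t)=\nabla u(x)$ and $x_t=x+t\nabla u(x)$. For $f\in\mathcal A$, the curve $f_t=M_t^{-1}f$ satisfies $\dot f_t=-\Gamma(u_t,f_t)$. So $f_t(x_t)=f(x)$, which is (3). ∎

**Lemma 2 (Constant Spectrum).** Let $u\in\mathcal A$, and let $P_\alpha(x)$ be the orthogonal projection on $\ker(A_u(x)-\alpha)$. There is a finite set $\Lambda\subset\mathbb R$, independent of $x$, such that for all $f,g\in\mathcal A$
$$\nabla f=\sum_{\alpha\in\Lambda}P_\alpha\nabla f,\qquad \Gamma_\alpha(f,g):=\langle P_\alpha\nabla f,\nabla g\rangle\in\mathcal A\quad(\alpha\in\Lambda).$$

*Proof.* Differentiating (3) in $x$ gives
$$\nabla g(x+t\nabla u(x))=(I+tA_u(x))^{-1}\nabla(M_tg)(x). \tag{4}$$
Therefore
$$\langle(I+tA_u)^{-2}\nabla f,\nabla g\rangle=M_t\,\Gamma(M_t^{-1}f,M_t^{-1}g).$$
The right side is an analytic curve in $\mathcal A$. Comparing Taylor coefficients at $t=0$ shows that $\langle A_u^k\nabla f,\nabla g\rangle\in\mathcal A$ for every $k\ge0$.

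Choose finitely many points $x_i$ such that only the zero element of $\mathcal A$ vanishes at all of them. Let $\Lambda$ be the union of the spectra of the matrices $A_u(x_i)$, and put $\pi(z)=\prod_{\alpha\in\Lambda}(z-\alpha)$. The function $|\pi(A_u)\nabla f|^2$ belongs to $\mathcal A$ and vanishes at every $x_i$, so it is zero. This gives the decomposition of $\nabla f$. It follows that $P_\alpha\nabla f=\pi_\alpha(A_u)\nabla f$, where $\pi_\alpha$ is the Lagrange polynomial of $\Lambda$ at $\alpha$. Hence $\Gamma_\alpha(f,g)\in\mathcal A$. ∎

## B Proofs: Jordan Structure

We use two classical facts from complex analysis.

**(F1)** Consider a system $F'(s)=(B/s+C(s))F(s)$, where $C$ is holomorphic near $0$ and $B$ has integer eigenvalues. For small $s>0$, every solution is a finite sum $\sum_jH_j(s)(\log s)^j$ with $H_j$ meromorphic at $0$ [13, Chapter 4]. Such an expansion is unique.

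**(F2)** An entire function that is $O(e^{\varepsilon|t|})$ for every $\varepsilon>0$, and bounded on the real axis, is constant [14, Chapter 6].

**Proof of Theorem 1, part 1).** We prove (2) for every finite dimensional $\Gamma$-stable space, by induction on $d$. The case $d=0$ is empty.

**Step 1. Reduction.** The identity $\nabla^3g(x)(\nabla u(x),\nabla u(x),\cdot)=0$ is a closed condition on $(x,u)$, so it suffices to prove it on a dense set of pairs.

Suppose first that all Hessians $A_g$, $g\in\mathcal A$, are scalar matrices near $x$. If $\nabla u(x)=0$ there is nothing to prove. Otherwise Lemma 2, applied to the Hessian of $g$ and the vector $\nabla u$, shows that $A_g$ takes finitely many values near $x$. It is then locally constant, and (2) holds.

Every other pair is a limit of pairs for which $A_u(x)$ is not scalar. After restricting $\mathcal A$ to a small ball, we may therefore assume that $A_u$ is nowhere scalar.

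**Step 2. A linear system.** Let $R_\alpha=\Gamma_\alpha(u,\cdot)\in\operatorname{End}(\mathcal A)$. For fixed $x$ and $g$, put
$$p_g(t)=\sum_{\alpha\in\Lambda}\frac{P_\alpha(x)\nabla(M_tg)(x)}{1+t\alpha}.$$
By (4), $p_g(t)=\nabla g(x+t\nabla u(x))$ for small $t$. Thus (3) gives
$$\langle p_g(t),p_g(t)\rangle=\big(M_t\Gamma(g,g)\big)(x),\qquad \frac{d}{dt}(M_tg)(x)=\langle p_g(t),\nabla u(x)\rangle . \tag{5}$$
The second identity says that
$$\dot M_t=R(t)M_t,\qquad R(t)=\sum_{\alpha\in\Lambda}\frac{R_\alpha}{1+t\alpha}. \tag{6}$$
We use (6) to continue $M_t$ to complex $t$. The identities (5) persist under analytic continuation.

**Step 3. The residues.** We claim that
$$R_\alpha(R_\alpha-\alpha)(R_\alpha-2\alpha)=0. \tag{7}$$
It suffices to evaluate at points $x$ near which $K=\ker(A_u-\alpha)$ has constant dimension, since these points are dense. That dimension is less than $d$ by Step 1.

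We make the usual computation for eigenspaces of a Codazzi tensor. Let $X,Y$ be sections of $K$. Differentiating $(A_u-\alpha)Y=0$ in a direction $\xi$ gives
$$\nabla^3u(\xi,Y,\cdot)+(A_u-\alpha)\partial_\xi Y=0.$$
Pairing with $X$ shows that $\nabla^3u(X,Y,\cdot)=0$. Taking $\xi=X$ then shows that $\partial_XY\in K$. So the leaf $L$ of $K$ through $x$ is open in an affine plane.

The gradient of $f|_L$ is $P_\alpha\nabla f$. By Lemma 2, $\mathcal A|_L$ is stable under the form $\Gamma$ of $L$, so the induction hypothesis applies to it. For $X=P_\alpha\nabla u$ it gives $\nabla^3f(X,X,X)=0$ at $x$.

On $L$ we have $X(x+sX(x))=(1+\alpha s)X(x)$. Along this line, $R_\alpha$ therefore acts as $\theta=(1+\alpha s)\partial_s$. Since $\theta(\theta-\alpha)(\theta-2\alpha)=(1+\alpha s)^3\partial_s^3$, we obtain (7).

**Step 4. $M_t$ is entire.** The poles of $R$ are the real points $-1/\alpha$, for $\alpha\in\Lambda\setminus\{0\}$. We treat them one at a time, moving away from $0$ in each direction. Suppose that $M_t$ has been continued along the real axis up to $t_0=-1/\alpha$. It is real there.

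Put $s=|t-t_0|$. In this variable (6) has the form in (F1), with $B=R_\alpha/\alpha$. By (7), $B$ is diagonalizable with eigenvalues in $\{0,1,2\}$. Choose an inner product on $\mathcal A$ for which $B$ is symmetric and positive semidefinite. Then $\frac{d}{ds}|M_tg|^2\ge-C|M_tg|^2$, so $M_t$ stays bounded as $s\downarrow0$.

By (F1),
$$M_t=\sum_{j=0}^qH_j(s)(\log s)^j,\qquad H_q\not\equiv0.$$
The $H_j$ are real for real $s$, by uniqueness. Suppose that $q\ge1$. The coefficient of $(\log s)^{2q}$ in the first identity of (5) gives
$$\sum_{\beta\in\Lambda}(1+t\beta)^{-2}\,\big|P_\beta(x)\nabla(H_q(s)g)(x)\big|^2=0$$
for all $x$ and $g$. Hence $\nabla(H_qg)=0$ for all $g$, and so $R(t)H_q=0$. The coefficient of $(\log s)^q$ in (6) now gives $H_q'=0$. The expansion of $M_t$ therefore contains a nonzero constant times $(\log s)^q$, and its dominant term is unbounded. This is a contradiction.

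So $q=0$. Being meromorphic and bounded as $s\downarrow0$, the function $M_t$ is holomorphic at $t_0$. After finitely many steps we find that $M_t$ is entire and real on the real axis.

**Step 5. $M_t$ is quadratic.** At infinity $R(t)=R_0+O(1/|t|)$, where $R_0=0$ if $0\notin\Lambda$. By (7), $R_0$ is nilpotent, so its operator norm is arbitrarily small for a suitable norm on $\mathcal A\otimes\mathbb C$. Gronwall's inequality along rays gives $\|M_t\|=O(e^{\varepsilon|t|})$ for every $\varepsilon>0$.

Fix $x$, and let $y(t)\in\mathcal A^*$ be the functional $g\mapsto(M_tg)(x)$. For real $t$, (5) and the Cauchy–Schwarz inequality give $|\dot y|\le C|y|^{1/2}$. Hence $|y(t)|=O(t^2)$ on the real axis. Subtract from $y$ its Taylor polynomial of degree two and divide by $t^3$. By (F2) the result is zero. So $y$ is a polynomial of degree at most two.

Finally, $p_g$ is now a real rational function whose poles can only be real. By (5), its squared norm on the real axis is a polynomial of degree at most two. So $p_g$ has no poles and grows at most linearly, which means that it is affine. The equation $p_g''(0)=0$ is (2). ∎

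We return to the connected domain $\Omega$. By polarization, $\nabla^3g(v,v',\cdot)=0$ for $v,v'\in N_x$. Since $A_{u\bullet u}=A_u^2+\nabla^3u(\nabla u,\cdot,\cdot)$, this gives
$$A_{u\bullet u}\,v=A_u^2\,v\qquad\text{for }v\in N_x. \tag{8}$$

Next we let $\mathcal A$ act on the space
$$\mathcal E=\{\phi\in C^\infty(\Omega):\nabla^2\phi(x)(v,v)=0\text{ for all }x\in\Omega,\ v\in N_x\}.$$
It is an analogue of the space of horizontally affine functions of [16], and it contains the coordinate functions.

**Lemma 3 (An Associative Representation).** For $u\in\mathcal A$, the operator $\partial_{\nabla u}$ preserves $\mathcal E$. Its restriction $\hat u$ to $\mathcal E$ satisfies
$$\hat u\hat w\phi=\langle A_w\nabla u,\nabla\phi\rangle,\qquad \widehat{u\bullet w}=\tfrac12(\hat u\hat w+\hat w\hat u). \tag{9}$$
Moreover $\hat u=0$ only if $u$ is constant.

*Proof.* Let $\phi\in\mathcal E$, let $u,w\in\mathcal A$, and put $v=\nabla u$. Differentiating $\nabla^2\phi(v,v)=0$ along $\nabla w$ gives
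$$\nabla^3\phi(v,v,\nabla w)=-2\nabla^2\phi(v,A_u\nabla w).$$
For $w=u$ the right side vanishes, because $A_u\nabla u\in N_x$. By polarization $\nabla^3\phi$ vanishes on $N_x^3$, so both sides vanish for every $w$. Since $A_u\nabla w+A_wv=\nabla\Gamma(u,w)\in N_x$, we also get $\nabla^2\phi(v,A_wv)=0$. Together with (2), this gives
$$\nabla^2(\partial_{\nabla w}\phi)(v,v)=\nabla^3w(v,v,\nabla\phi)+2\nabla^2\phi(v,A_wv)+\nabla^3\phi(v,v,\nabla w)=0.$$
So $\mathcal E$ is preserved. The first identity in (9) follows from $\nabla^2\phi(\nabla u,\nabla w)=0$, and it implies the second. Applying $\hat u$ to the coordinates gives $\nabla u$, which proves the last assertion. ∎

We use the following standard facts on finite dimensional real Jordan algebras [8, 15].

**(F3)** Such an algebra is the direct sum, as a vector space, of a semisimple subalgebra and its radical, which is the largest ideal consisting of nilpotent elements.

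**(F4)** If a sum of squares vanishes only when all its terms are squares of zero, the algebra is unital and is spanned by idempotents. If it also embeds in an associative algebra with the symmetrized product, it is a direct sum of the simple algebras listed in Section 4, and it is isomorphic to a Jordan algebra of real symmetric matrices.

**(F5)** Multiplication by an idempotent is diagonalizable with eigenvalues in $\{0,\frac12,1\}$. Multiplication by an element of the eigenspace for $1$ annihilates the eigenspace for $0$ and preserves the other two.

**Proof of Theorem 1, parts 2) and 3).**

**Step 1. The Jordan identity.** By (9), $\hat u$ commutes with $\widehat{u\bullet u}=\hat u^2$. The Lie bracket of $\nabla u$ and $\nabla(u\bullet u)$ thus annihilates the coordinates, so it is zero. Applied to $\mathcal A$, this is the Jordan identity.

**Step 2. The semisimple part.** Write $\mathcal A=\mathcal J\oplus\mathcal N$ as in (F3). The constants annihilate $\mathcal A$, so they lie in the radical $\mathcal N$. If $\sum u_i\bullet u_i=0$ with $u_i\in\mathcal J$, then each $u_i$ is constant, hence zero. By Lemma 3, the map $u\mapsto\hat u$ is injective on $\mathcal J$. So (F4) gives an injective Jordan homomorphism $\tau$ from $\mathcal J$ to the symmetric matrices on some $\mathbb R^{n'}$.

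**Step 3. The radical.** By (8) and the symmetry of $A_u$, if $A_{u\bullet u}$ annihilates $N_x$ then so does $A_u$. Repeated squaring of an element of $\mathcal N$ ends at zero. Therefore
$$A_\ell\nabla u=0\qquad\text{for }\ell\in\mathcal N,\ u\in\mathcal A. \tag{10}$$
In particular $\Gamma(\ell,\ell')$ is constant for $\ell,\ell'\in\mathcal N$, and $\nabla\Gamma(u,\ell)=A_u\nabla\ell$.

Decompose $\mathcal N$ by (F5), using the unit of $\mathcal J$ (or $0$ if $\mathcal J=0$). The constants lie in the eigenspace for $0$. Choose a complement of the constants in that eigenspace, and add the other two eigenspaces. We obtain $\mathcal N=V\oplus\mathbb R$ with $\mathcal J\bullet V\subset V$. The form $\Gamma$ is an inner product on $V$.

For $u\in\mathcal J$ let $\sigma(u)=\Gamma(u,\cdot)|_V$. Since $\nabla(\sigma(u)\ell)=A_u\nabla\ell$, the operator $\sigma(u)$ is symmetric. By (8), $\sigma(u)^2=\sigma(u\bullet u)$.

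**Step 4. The model.** Send $f=u+\ell+c\in\mathcal J\oplus V\oplus\mathbb R$ to the polynomial
$$q_f(z,z')=\tfrac12\langle\sigma(u)z,z\rangle+\tfrac12\langle\tau(u)z',z'\rangle+\langle\ell,z\rangle+c$$
on $V\oplus\mathbb R^{n'}$. This map is linear and injective. Since $\Gamma(f,f)=2u\bullet u+2\sigma(u)\ell+\Gamma(\ell,\ell)$, we have
$$|\nabla q_f|^2=|\sigma(u)z+\ell|^2+|\tau(u)z'|^2=q_{\Gamma(f,f)}.$$
Take $Q_j=q_{\Phi_j}$. ∎

**Proof of Corollary 1.** By (2), $\nabla^3\Phi=0$ wherever the Jacobian has rank $d$. So $\Phi$ agrees near the given point with a polynomial map $Q$ of degree at most two. Let $C$ be the closed set of points where $\Phi$ and $Q$ have the same derivatives of all orders.

At a point $x\in C$, some $d\times d$ minor of the Jacobian of $\Phi$ has the Taylor series of a nonzero polynomial. One of its derivatives, possibly of order zero, is therefore nowhere zero on a ball around $x$. The minor is then nonzero on a dense subset of this ball. Hence $\nabla^3\Phi=0$ and $\Phi=Q$ on the ball. Thus $C$ is open, and $C=\Omega$.

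An injective smooth map has rank $d$ at any point of maximal rank, by the constant rank theorem. ∎

## C Proofs: Local Normal Form

We need one more standard fact ([15]; see also [6, Proposition 33]).

**(F6)** Let $H_r(\mathbb K)$ be of matrix type. Every Jordan homomorphism from $H_r(\mathbb K)$ to a real associative algebra extends to a homomorphism of associative algebras on $M_r(\mathbb K)$.

Recall also that, in these cases, the real Lie algebra generated by $H_r(\mathbb K)$ is all of $M_r(\mathbb K)$ for $\mathbb K=\mathbb R,\mathbb H$. For $\mathbb K=\mathbb C$ it is the hyperplane $\{\operatorname{Im}\operatorname{tr}a=0\}$.

**Proof of Theorem 2.** Let $\mathcal U$ be the span of all nonempty products of the operators $\hat u$, $u\in\mathcal A$. For $a\in\mathcal U$ define the vector field
$$Y_a=(ax_1,\dots,ax_d).$$
Its components lie in $\mathcal E$. By definition,
$$Y_{\hat u}=\nabla u,\qquad \partial_{\nabla u}Y_a=Y_{\hat ua}. \tag{11}$$
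Our first goal is the companion identity
$$A_uY_a=Y_{a\hat u}\qquad\text{for all }u\in\mathcal A,\ a\in\mathcal U. \tag{12}$$

**Step 1. Commutators.** Let $\mathfrak g\subset\mathcal U$ be the Lie algebra generated by the $\hat u$. An element $a\in\mathfrak g$ is the restriction to $\mathcal E$ of the derivative along a vector field, and this field must be $Y_a$. Applying $a$ to the components of $\nabla u$ proves (12) for $a\in\mathfrak g$.

**Step 2. Decomposition of $\mathcal U$.** Let $\ell\in\mathcal N$. By (9) and (10), $\hat u\hat\ell=0$ and $\hat\ell\hat u=2\,\widehat{u\bullet\ell}$. So every product with a factor from $\mathcal N$ lies in $\hat{\mathcal N}\subset\mathfrak g$.

Let $u,w$ lie in different simple ideals of $\mathcal J$, and let $e$ be the unit of the ideal containing $u$. The relations
$$\hat e^2=\hat e,\qquad\hat e\hat u+\hat u\hat e=2\hat u,\qquad\hat e\hat w+\hat w\hat e=0$$
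give $\hat u\hat e=\hat u$ and $\hat e\hat w=0$. Hence $\hat u\hat w=0$.

It remains to prove (12) when $a$ lies in the algebra generated by a single simple ideal. By (F6) and the simplicity of $M_r(\mathbb K)$, we may identify this algebra with $M_r(\mathbb K)$. For $\mathbb K=\mathbb R$ or $\mathbb H$ it lies in $\mathfrak g$, and Step 1 applies.

**Step 3. Complex ideals.** Let $\mathbb K=\mathbb C$ and $r\ge3$, and fix $u\in\mathcal A$. By Step 1 there is a vector field $T$ such that
$$Y_{a\hat u}-A_uY_a=(\operatorname{Im}\operatorname{tr}a)\,T\qquad\text{for }a\in M_r(\mathbb C).$$
We must show that $T=0$. Let $e_1,\dots,e_r\in\mathcal J$ be the functions for which $\hat e_j$ is the $j$-th diagonal matrix unit. For $t\in\mathbb R^r$ near $(1,\dots,1)$, put
$$w=\sum_j(t_j-1)e_j,\qquad F_t(x)=x+\nabla w(x).$$
We work near a fixed point of $\Omega$. Since $w$ is small, the construction in Lemma 1 is valid up to time one. So the direction of the segment from $x$ to $F_t(x)$ lies in $N$ at each of its points. Every $\phi\in\mathcal E$ is therefore affine on this segment, that is,
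$$\phi\circ F_t=\phi+\hat w\phi .$$
In particular $\nabla u\circ F_t$ is affine in $t$.

Take $a=i\hat e_j$. Then $a+\hat wa=t_ja$, so $Y_a\circ F_t=t_jY_a$ and $Y_{a\hat u}\circ F_t=t_jY_{a\hat u}$. Hence
$$T\circ F_t=t_j\big(Y_{a\hat u}-(A_u\circ F_t)Y_a\big).$$
Let a prime denote the Jacobian in $x$. Multiplying by $(F_t')^\top$ and using the chain rule, we get
$$(F_t')^\top(T\circ F_t)=t_j\Big[(F_t')^\top Y_{a\hat u}-\big((\nabla u\circ F_t)'\big)^\top Y_a\Big].$$
The bracket is affine in $t$, and the left side does not depend on $j$. At a fixed $x$, the left side is thus a polynomial in $t$ of degree at most two that is divisible by $t_1$, $t_2$ and $t_3$. It is therefore zero. At $t=(1,\dots,1)$ this gives $T=0$, and (12) is proved.

**Step 4. The planes.** We claim that
$$\partial_{Y_a}Y_b=Y_{ab}\qquad\text{for all }a,b\in\mathcal U. \tag{13}$$
For $b=\hat u$ this is (12). By (11) and (12), $[Y_a,\nabla u]=Y_{a\hat u-\hat ua}$. If (13) holds for some $b$ and all $a$, then
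$$\partial_{Y_a}Y_{\hat ub}=\partial_{Y_a}\partial_{\nabla u}Y_b=Y_{\hat uab}+Y_{(a\hat u-\hat ua)b}=Y_{a\hat ub}.$$
The claim follows by induction on the length of $b$.

Let $W_x=\{Y_a(x):a\in\mathcal U\}$. It contains $N_x$, and its dimension is locally constant on a dense open set. On that set, by (13), $W$ is tangent to a foliation by open pieces of affine planes. Every $u\in\mathcal A$ has degree at most two on each leaf, since
$$\nabla^3u(Y_a,Y_b,\cdot)=\partial_{Y_a}(A_uY_b)-A_u\partial_{Y_a}Y_b=Y_{ab\hat u}-Y_{ab\hat u}=0.$$

**Step 5. The moving frame.** Near a point of the dense open set, let $n=\dim W$. Label the leaves by $s$ in a ball of $\mathbb R^{d-n}$, and identify the leaf $s=0$ isometrically with an open subset of $\mathbb R^n$. Let $Q$ be the polynomial map that equals $\Phi$ on this leaf. It is closed, because the gradients of the features are tangent to the leaf.

For $z$ in a small ball and for small $s$, let $\theta\mapsto\iota_{\theta s}(z)$, $0\le\theta\le1$, be the curve that starts at $z$, is orthogonal to $W$, and lies in the leaf $\theta s$ at time $\theta$. The first and second derivatives of $\iota_{\theta s}$ in $z$ are tangent to this affine leaf. Hence
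$$\partial_\theta\langle\partial_{z_i}\iota,\partial_{z_j}\iota\rangle=-2\langle\partial_\theta\iota,\partial_{z_i}\partial_{z_j}\iota\rangle=0.$$
So $\iota_s$ is a local isometry between $n$-planes, and is therefore affine. The map $(s,z)\mapsto\iota_s(z)$ is a local diffeomorphism. The features are constant along curves orthogonal to $W$, so $\Phi(\iota_s(z))=Q(z)$. Differentiating in $s$ gives (1) for $z$ in a ball. As (1) is polynomial in $z$, it holds for all $z$. ∎

**Proof of Proposition 2.**

**Step 1. Construction.** Let $C_0,\dots,C_{k+1}$ be symmetric $d\times d$ matrices with $C_iC_j+C_jC_i=2\delta_{ij}I$. Such Clifford systems exist for every $k$, with $d=8$ for $k=3$ [9]. Put
$$e(x)=\tfrac12|x|^2,\qquad y_i(x)=\tfrac12\langle C_ix,x\rangle.$$
Then $\Gamma(y_i,y_j)=2e\,\delta_{ij}$ and $\Gamma(e,y_i)=2y_i$.

Let $b_0,\dots,b_{k+1}$ be the standard basis of $\mathbb R^{k+2}$. Take a unit speed curve $\gamma$ in the unit sphere with
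$$\gamma(0)=b_0,\qquad\gamma'(0)=b_{k+1},\qquad\langle\gamma''(0),b_1\rangle\ne0.$$
Let $\xi_0=\gamma,\xi_1,\dots,\xi_k$ be its parallel normal frame, defined by $\xi_j'=-\langle\gamma'',\xi_j\rangle\gamma'$ and $\xi_j(0)=b_j$. Near $b_0/2$ define functions $\psi_1,\dots,\psi_k$ by
$$\psi_j\Big(\sum_{i=0}^kz_i\xi_i(s)\Big)=z_j .$$
Then $\nabla\psi_j=\xi_j(s)$ and $\langle y,\nabla\psi_j(y)\rangle=\psi_j(y)$. At $b_0/2$ we have
$$\nabla^2\psi_j=\kappa_j\,b_{k+1}b_{k+1}^\top,\qquad\kappa_j=-2\langle\gamma''(0),b_j\rangle .$$

The matrix $C_{k+1}C_1C_2C_3$ is a symmetric involution that commutes with $C_0$. Choose a unit eigenvector $x_0$ of it with $C_0x_0=x_0$. By anticommutation, $y(x_0)=b_0/2$. Near $x_0$ put $u_j=\psi_j\circ y$. Then
$$\Gamma(e,e)=2e,\qquad\Gamma(e,u_j)=2u_j,\qquad\Gamma(u_i,u_j)=2e\,\delta_{ij}.$$
So $\Phi=(e,u_1,\dots,u_k)$ is closed, and $\mathcal J$ is the required spin factor.

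**Step 2. Obstruction.** Suppose that $\Phi$ is twisted quadratic near a point $x$. The direction space of the plane through $x$ contains $\nabla e(x)=x$. It is invariant under the Hessians of the features, because their gradients are tangent to the plane. So it contains
$$w(x)=A_{u_1}A_{u_2}A_{u_3}\,x .$$
On this plane $\nabla u_1$ is affine and $|\nabla u_1|^2=|x|^2$. Differentiating twice in the direction $w$ gives $|A_{u_1}w|=|w|$.

We show that this fails at $x_0$. There $A_{u_j}=C_j+\kappa_j\eta\eta^\top$, with the unit vector $\eta=C_{k+1}x_0$. This vector is orthogonal to $x_0$, since $y_{k+1}(x_0)=0$. It is orthogonal to $C_3x_0$ and to $C_2C_3x_0$, since products of two or three distinct $C_i$ are skew symmetric. Hence
$$w(x_0)=C_1C_2C_3x_0=\pm\eta .$$
Finally $\langle C_1\eta,\eta\rangle=-2y_1(x_0)=0$, so
$$|A_{u_1}w(x_0)|^2=1+\kappa_1^2>|w(x_0)|^2 .$$
The strict inequality persists on a ball around $x_0$, which we take as $\Omega$. ∎

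## D Proofs: Boundary Condition

**Proof of Theorem 3.** Every element of $\mathcal A$ is constant on $\partial\Omega$, so it has a critical point in $\Omega$. By (10), an element of $\mathcal N$ has a gradient of constant length. It is therefore constant. Thus $\mathcal A=\mathcal J\oplus\mathbb R$, and $\mathcal J\ne0$ is spanned by idempotents by (F4). We show that there is only one nonzero idempotent.

**Step 1. Rays of an idempotent.** Let $e\ne0$ be an idempotent, so that $|\nabla e|^2=2e$. Put $\rho=\sqrt{2e}$, and let $r$ be the value of $\rho$ on $\partial\Omega$. The critical points of $e$ are its zeros. Hence the maximum of $e$ is not attained in $\Omega$, while its minimum is. So $\rho<r$ in $\Omega$, and $Z=\{e=0\}$ is a nonempty compact subset of $\Omega$.

Since $A_e\nabla e=\nabla e$, the gradient curves of $e$ are straight. They can leave every compact subset of $\Omega$ only as $\rho$ tends to $r$. For $x\notin Z$ and $-1\le t<r/\rho(x)-1$, we therefore have
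$$x+t\nabla e(x)\in\Omega,\qquad\rho(x+t\nabla e(x))=(1+t)\rho(x).$$
At the upper end of this interval the ray reaches $\partial\Omega$, at distance $r-\rho(x)$ from $x$.

Taking $t=-1$ shows that $\Pi(x)=x-\nabla e(x)$ is a smooth retraction of $\Omega$ onto $Z$. The image of a smooth retraction of a connected manifold is a connected submanifold without boundary [17, Chapter 5]. As $Z$ is compact, its dimension is less than $d$.

**Step 2. Uniqueness.** Let $\delta=\operatorname{dist}(\cdot,\partial\Omega)$. Step 1 gives $\delta\le r-\rho$ outside $Z$, and so on all of $\Omega$ by continuity. For $\varepsilon>0$, the gradient of $\sqrt{2e+\varepsilon}$ has norm at most one. Integrating along a shortest segment to the boundary and letting $\varepsilon\to0$ gives $r-\rho\le\delta$.

Thus $\rho=r-\delta$ and $r=\max_\Omega\delta$, so $e$ is determined by $\Omega$. It follows that $\mathcal A=\operatorname{span}(1,e)$. Hence $m=1$ and $\Phi=c(r^2-\rho^2)$.

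**Step 3. The domain.** For $x\in\Omega$ and $z\in Z$ we have $|x-z|\ge\delta(z)-\delta(x)=\rho(x)$, with equality for $z=\Pi(x)$. So $\rho=\operatorname{dist}(\cdot,Z)$ on $\Omega$, and $\Omega$ is contained in the open tube of radius $r$ around $Z$. Conversely $\delta=r$ on $Z$, so $\Omega$ contains the open ball of radius $r$ around each point of $Z$. Therefore $\Omega$ is this tube. ∎
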